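# SHARP UNIQUENESS THRESHOLDS FOR A PROJECTED DYNAMICAL SYSTEM OF MIGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Falset and Muñíz-Pérez proved that the migration model of Nagurney and Pan is uniquely solvable for Lipschitz utilities and continuous monotone costs. We determine how far the Lipschitz condition can be relaxed. With three or more locations, a concave modulus of continuity $\omega$ of the utilities guarantees uniqueness if and only if $\int_0^1 dr/\sqrt{r\omega(r)}=\infty$. The condition is necessary even for congestion models, in which each utility is a nonincreasing function of the local population and each cost is an affine function of its own flow with nonnegative coefficients. For congestion models with two locations, the critical Hölder exponent is $1/3$ if the two costs have different slopes, and continuity suffices otherwise. We also give explicit congestion models with four locations which leave an equilibrium spontaneously, and others with nonconstant periodic orbits.

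*2020 Mathematics Subject Classification.* 34A12, 34A60, 34C25, 47H05.

*Key words and phrases.* Projected dynamical systems, migration model, uniqueness, modulus of continuity, convex potential.

## 1. Introduction

A projected dynamical system describes the evolution in time of a constrained equilibrium problem. It predicts that evolution only if the initial state determines the trajectory. Nagurney and Pan [9] introduced such a system for a population moving among $N$ locations in response to utilities and migration costs. García-Falset and Muñíz-Pérez [6] proved that it is uniquely solvable when the costs are continuous and monotone and the utilities are Lipschitz.

Since monotonicity replaces the Lipschitz condition for the costs, one may expect it to do the same for the utilities. If a location becomes less attractive as it fills up, every displacement of the population meets a restoring force. We show that this does not help when $N\ge3$. With or without that assumption, a concave modulus of continuity $\omega$ of the utilities guarantees uniqueness exactly when

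$$\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}=\infty. \tag{1.1}$$

Thus $r\log^\beta(1/r)$ suffices if and only if $\beta\le2$. The same criterion is exact for Newton's equation with a convex potential in the plane. Sufficiency adapts a known estimate for second order equations, and our main contribution is the counterexamples.

We also study equilibria and periodic orbits of congestion models. Finally, for congestion models with two locations and unequal cost slopes, we find a different threshold, the Hölder exponent $1/3$.

## 2. Preliminaries

For a closed convex set $S$, we denote by $\partial I_S(x)$ its normal cone at $x$. Let $N\ge2$, normalize the total population to $1$, and put

$$K_1=\Big\{p\in\mathbb R^N_+:\sum_ip_i=1\Big\},\qquad K=\mathbb R_+^{N(N-1)},\qquad D=K_1\times K.$$

Here $p_i$ is the population of location $i$, and the coordinate $f_{ij}$ of $f\in K$ is the flow from $i$ to $j$. Let $(Gf)_i=\sum_{j\ne i}(f_{ij}-f_{ji})$. Then $(G^*a)_{ij}=a_i-a_j$ and $\|G\|=\sqrt{2N}$. Given utilities $u:K_1\to\mathbb R^N$ and costs $c:\mathbb R^{N(N-1)}\to\mathbb R^{N(N-1)}$, the model of [6, Section 6] is

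$$p'+\partial I_{K_1}(p)\ni-Gf,\qquad f'+\partial I_K(f)\ni-G^*u(p)-c(f). \tag{2.1}$$

A *solution* is a locally Lipschitz curve $(p,f):[0,\infty)\to D$ satisfying (2.1) almost everywhere. An *equilibrium* is a constant solution.

**Theorem 2.1** ([6, Theorem 6.1]). *If $u$ is Lipschitz on $\mathbb R^N$ and $c$ is continuous and monotone, then (2.1) has exactly one solution for each initial datum in $D$.*

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. A mapping $u$ is *$\omega$-continuous* if $|u(p)-u(q)|\le R\,\omega(|p-q|)$ for some $R>0$. On bounded sets, Lipschitz mappings are $\omega$-continuous for every $\omega$.

**Definition 2.2.** We call (2.1) a *congestion model* if each $u_i$ is a continuous nonincreasing function of $p_i$ alone, and $c_{ij}(f)=a_{ij}+\gamma_{ij}f_{ij}$ with $a_{ij},\gamma_{ij}\ge0$. The $\gamma_{ij}$ are its *slopes*.

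A real function $g$ is *strongly increasing*, and $-g$ *strongly decreasing*, if $g(x)-\mu x$ is nondecreasing for some $\mu>0$. To *close the route* $(i,j)$ means to take $a_{ij}>\max_{K_1}|u_j-u_i|$. In that case $f_{ij}\equiv0$ satisfies its inclusion, whatever $p$ does.

**Definition 2.3.** Let $\delta=1/2000$. A $C^1$ function $\ell:(0,1]\to(0,\infty)$ is *admissible* if $-\delta\le r\ell'(r)/\ell(r)\le0$. We write

$$J(\ell)=\int_0^1\frac{dr}{r\sqrt{\ell(r)}},\qquad \omega_\ell(r)=\int_0^r\ell(\min\{s,1\})\,ds.$$

Then $\omega_\ell$ is a modulus. Since $\ell/2\le(r\ell)'\le\ell$, we have $r\ell\le\omega_\ell\le2r\ell$ on $(0,1]$. A continuous function $g$ on $[-1,1]$ with $|g'(x)|\le C\ell(|x|)$ for $x\ne0$ is $\omega_\ell$-continuous, because $\ell$ is nonincreasing. If $J(\ell)<\infty$, then $\ell(r)\to\infty$ as $r\to0$.

## 3. Second order equations with a restoring force

**Lemma 3.1.** *If a modulus $\omega$ fails (1.1), there is an admissible $C^\infty$ function $\ell$ with $r\ell(r)\le\omega(r)$ and $J(\ell)<\infty$. Moreover, $s\mapsto\sqrt{\ell(e^{-s})}$ and each of its derivatives are $O((1+s)^2)$ on $[0,\infty)$.*

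*Proof.* The function $m(s)=(e^{-s}/\omega(e^{-s}))^{1/2}$ is nonincreasing and integrable on $[0,\infty)$. Put $M=4/\delta$ and

$$\tilde m(s)=4\sum_{n\ge1}\big(m(n-1)-m(n)\big)\Big(1+\frac{s}{Mn}\Big)^{-2}.$$

If $j\le s\le j+1$ with $j$ an integer, the terms with $n>j$ give $\tilde m(s)\ge m(j)\ge m(s)$. Working term by term, we also obtain

$$\int_0^\infty\tilde m=4M\sum_{n\ge0}m(n)<\infty,\qquad \tilde m(s)\ge\frac{4m(0)}{(1+s)^2},$$

$$-\frac2M\tilde m\le\tilde m'\le0,\qquad|\tilde m^{(j)}|\le(j+1)!\,\tilde m.$$

Hence $\ell(e^{-s})=\tilde m(s)^{-2}$ has the stated properties. □

We use a Hill equation of the kind employed by Colombini, De Giorgi and Spagnolo [3]. For $0\le\kappa\le1/10$ let

$$A(\theta)=1+4\kappa\sin2\theta-4\kappa^2\cos^4\theta\in[0.56,\,1.4].$$

Differentiation shows that $\cos\theta\,\exp(\kappa\theta+\kappa\sin\theta\cos\theta)$ solves $z''+Az=0$. The Floquet multipliers over the period $\pi$ are therefore $-e^{\pm\pi\kappa}$. Since neither equals $1$, the equation

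$$W''+AW=1 \tag{3.1}$$

has a unique $\pi$-periodic solution. It depends continuously on $\kappa$ and equals $1$ for $\kappa=0$. We fix $\kappa>0$ so small that $W>0$.

By Floquet's theorem, there is a smooth, invertible, $2\pi$-periodic real matrix $P(\theta)$ such that the substitution $(z,z')=P(\theta)(\xi,\xi_-)$ turns $z''+Az=0$ into $\xi'=\kappa\xi$, $\xi_-'=-\kappa\xi_-$.

**Lemma 3.2.** *There is $\varepsilon\in(0,\kappa/4]$ with the following property. Let $g:\mathbb R\to\mathbb R$ be continuous, let $\Phi,\Psi$ be Lipschitz, and let $(y,\bar w)$ solve*

$$x''+g(x)=\Phi(x,x',w),\qquad w'=\Psi(x,x',w),\qquad w\in\mathbb R^k, \tag{3.2}$$

*on $[0,t_0]$, with $y(0)=0$ and $y>0$ on $(0,t_0]$. Suppose that $g$ is $C^1$ on $(0,y(t_0)]$. Suppose also that there are $\varepsilon_1>0$ and $\theta\in C^2((0,t_0])$ such that $\Omega=\theta'$ is positive, tends to $\infty$ as $t\to0$, and satisfies*

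$$|\Omega'|\le\varepsilon\Omega^2,\qquad\varepsilon_1\Omega\le\frac{y'}y\le\varepsilon\Omega,\qquad|g'(y)-\Omega^2A(\theta)|\le\varepsilon\Omega^2. \tag{3.3}$$

*Then, for every small $t_1>0$, system (3.2) has a continuum of solutions on $[0,t_1]$ with the same initial datum as $(y,\bar w)$. They can be taken with $(x,x',w)$ uniformly as close as we wish to $(y,y',\bar w)$.*

*Proof.* Let $0<\eta<1/2$ and let $t$ be small. Every point within $\eta y(t)$ of $y(t)$ has the form $y(\tilde t)$, and (3.3) gives

$$|\theta(\tilde t)-\theta(t)|\le2\eta/\varepsilon_1,\qquad|\log\Omega(\tilde t)-\log\Omega(t)|\le2\eta\varepsilon/\varepsilon_1.$$

By the mean value theorem we can therefore fix $\eta$ so that, for small $t$,

$$|g(y+z)-g(y)-\Omega^2A(\theta)z|\le2\varepsilon\Omega^2|z|\quad\text{if }|z|\le\eta y. \tag{3.4}$$

We call the region $|x-y|\le\eta y$ the tube. Take $t_1$ so small that on $(0,t_1]$ inequality (3.4) holds, $\Omega\ge1$, and $\varepsilon\Omega$ exceeds the Lipschitz constants of $\Phi$ and $\Psi$.

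For a solution in the tube put $z=x-y$ and

$$X=\big(z,\ z'/\Omega,\ (w-\bar w)/\Omega\big).$$

By (3.3) and (3.4),

$$\frac{dX}{d\theta}=(X_2,\,-AX_1,\,0)+O(\varepsilon|X|),$$

with an absolute constant. Write $(X_1,X_2)=P(\theta)(\xi,\xi_-)$ and $Y=(\xi_-,X_3)$. If $\varepsilon$ is small enough, depending only on $\kappa$ and $P$, then

$$\frac{d\xi}{d\theta}=\kappa\xi+e_1,\qquad\frac{dY}{d\theta}=(-\kappa\xi_-,0)+e_2,\qquad|e_1|,|e_2|\le\frac\kappa8(|\xi|+|Y|).$$

In the cone $\{\xi>0,\ |Y|\le\xi\}$ we have $d\xi/d\theta\ge3\kappa\xi/4$ and $d|Y|/d\theta\le\kappa\xi/4$. Thus a solution cannot leave the cone while it is in the tube, and there

$$\frac d{d\theta}\log\frac\xi y\ge\frac\kappa2,\qquad\frac d{d\theta}\log(\Omega\xi)\ge\frac\kappa2. \tag{3.5}$$

In the cone, $|X|\le C_1\xi$ for a constant $C_1$. Fix $0<\sigma<\eta/C_1$. Points of the cone with $\xi/y\le\sigma$ then lie strictly inside the tube, where (3.2) is locally Lipschitz.

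Given $s\in(0,t_1)$ and $\lambda\in(0,\sigma)$, consider the solution with $Y(s)=0$ and $\xi(s)=\lambda y(s)$. For small $\lambda$, the quotient $\xi/y$ stays below $\sigma$ on $[s,t_1]$. For $\lambda$ near $\sigma$, it reaches $\sigma$ before $t_1$. Both properties are open in $\lambda$, by continuous dependence and (3.5). Hence, for some $\lambda$, it first reaches $\sigma$ at $t_1$. By (3.5), this solution satisfies

$$|z|+|z'|+|w-\bar w|\le3C_1\sigma\,\Omega(t_1)y(t_1)\,e^{-\kappa(\theta(t_1)-\theta(t))/2}\quad\text{on }[s,t_1]. \tag{3.6}$$

Let $s\to0$. The Arzelà–Ascoli theorem gives a solution on $(0,t_1]$ which satisfies (3.6) and has $\xi(t_1)=\sigma y(t_1)$. Since $y(0)=0$ and $y'/y\le\varepsilon\theta'$, we have $\theta(t)\to-\infty$ as $t\to0$. So this solution extends to $t=0$ with the required datum. Different values of $\sigma$ give different solutions, and (3.6) proves the last assertion. □

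**Proposition 3.3.** *Let $\omega$ fail (1.1) and let $\gamma\ge0$. There are strongly increasing functions $g_1,g_2,g_3$ on $\mathbb R$, vanishing at $0$, such that:*

1. *$g_1(x)=x$, $g_3$ is $C^\infty$, and $g_2$ is $\omega$-continuous on bounded sets and $C^\infty$ on $(-\infty,1)\setminus\{0\}$;*
2. *for every small $t_1>0$, the problem*

$$x_i''+\gamma x_i'=\sum_{j=1}^3\big(g_j(x_j)-g_i(x_i)\big),\qquad x(0)=0,\quad x'(0)=(-1,0,1), \tag{3.7}$$

*has a continuum of solutions on $[0,t_1]$ with $|x|\le2t_1$.*

*Proof.* Take $\ell$ and $\varepsilon$ from Lemmas 3.1 and 3.2. Define

$$g(r)=\int_0^r\ell(s)A(\varepsilon^{-1}\log s)\,ds\quad(0\le r\le1),$$

extend $g$ continuously with slope $1$ outside $[0,1]$, and put $g_2=g/2$. By the comments after Definition 2.3, $g_2$ has the required properties.

Since $J(\ell)<\infty$, the equation $y'=\varepsilon y\sqrt{\ell(y)}$ has a solution which is positive for small $t>0$ and tends to $0$ as $t\to0$. Put $\theta=\varepsilon^{-1}\log y$. Then

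$$\Omega=\sqrt{\ell(y)},\qquad\Omega'=\tfrac\varepsilon2\,y\ell'(y),\qquad g'(y)=\Omega^2A(\theta),$$

so (3.3) holds with $\varepsilon_1=\varepsilon$.

Let $s=-\log y$, so that $s'=-\varepsilon\Omega$. Consider the functions $e^{-s}F(s)$, where $F$ and all its derivatives have polynomial growth. They tend to $0$ as $t\to0$, and by Lemma 3.1 their class is stable under $d/dt$. The class contains $y$ and $(g(y))'$. Therefore $y$ and

$$h=y''+\gamma y'+g(y), \tag{3.8}$$

extended by zero to $t\le0$, are $C^\infty$ near $0$.

Solutions of (3.7) satisfy $x_1+x_2+x_3=0$. With $q=x_3-x_1$, we have $x_1=-(q+x_2)/2$ and $x_3=(q-x_2)/2$, and the system becomes

$$x_2''+\gamma x_2'+g(x_2)=x_1+g_3(x_3),\qquad q''+\gamma q'=3\big(x_1-g_3(x_3)\big). \tag{3.9}$$

Let $\bar q$ solve $\bar q''+\gamma\bar q'=-3(\bar q+y+h)$ with $\bar q(0)=0$ and $\bar q'(0)=2$. The identity

$$g_3\big((\bar q-y)/2\big)=h+(\bar q+y)/2$$

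defines a $C^\infty$ function near $0$ with $g_3(0)=0$ and $g_3'(0)=1$. Extend it from a smaller neighbourhood to a $C^\infty$ function on $\mathbb R$ with $1/2\le g_3'\le2$. Then $(y,\bar q)$ solves (3.9) for small $t\ge0$, and the corresponding vector satisfies $|x(t)|=(\sqrt2+o(1))t$. Lemma 3.2, with $w=(q,q')$, completes the proof. □

## 4. Existence and uniqueness

**Theorem 4.1.** *Let $u$ be continuous and let $c$ be continuous and monotone. Then (2.1) has a solution for each initial datum in $D$. If $u$ is $\omega$-continuous and (1.1) holds, the solution is unique and depends continuously on the datum, uniformly on bounded time intervals.*

*Proof.* Approximate $u$ uniformly on $K_1$ by Lipschitz mappings. Let $v_n=(p_n,f_n)$ be the solutions given by Theorem 2.1, and let $h_n$ be the corresponding right-hand sides. Since $0\in K$ and $\langle c(f),f\rangle\ge\langle c(0),f\rangle$, the norms $|f_n(t)|$ grow at most linearly, uniformly in $n$. Moreover, $v_n'$ is orthogonal to $\partial I_D(v_n)$ almost everywhere, so $|v_n'|\le|h_n|$.

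A subsequence therefore converges locally uniformly, with derivatives converging weakly in $L^2_{\rm loc}$. Passing to the limit in

$$\int_s^t\langle v_n'-h_n,\,v_n-z\rangle\,d\tau\le0\qquad(z\in D,\ s<t)$$

shows that the limit is a solution.

Now take two solutions whose data are at distance at most $\epsilon>0$. Put $a=|p-\tilde p|$, $b=|f-\tilde f|$ and $M=\sqrt{2N}$. The monotonicity of $c$ and of the normal cones gives

$$a(t)\le\epsilon+M\int_0^tb,\qquad b(t)\le\beta(t):=\epsilon+MR\int_0^t\omega(a). \tag{4.1}$$

Let $\rho(t)=\epsilon+M\int_0^t\beta$. Then $a\le\rho$ and $(\beta^2)'\le2R\omega(\rho)\rho'$. Hence $\beta^2\le\epsilon^2+2R\rho\,\omega(\rho)$, and

$$\int_\epsilon^{\rho(t)}\frac{dr}{\sqrt{\epsilon^2+2Rr\,\omega(r)}}\le Mt.$$

By (1.1) and monotone convergence, $\rho$ tends to $0$ with $\epsilon$, uniformly on bounded intervals. So does $\beta$, and both assertions follow. □

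**Theorem 4.2.** *Let $N\ge3$, let $\gamma\ge0$, and let $\omega$ fail (1.1). There is a congestion model with all slopes equal to $\gamma$ and with strongly decreasing $\omega$-continuous utilities, for which some initial datum has a continuum of solutions. All utilities but one are $C^\infty$, and that one is $C^\infty$ except at a single point. The solutions separate while every location is inhabited.*

*Proof.* Take $g_1,g_2,g_3$ from Proposition 3.3, and let $g_i(x)=x$ for $i>3$. Put

$$u_i(p_i)=i-g_i(p_i-1/N),\qquad a_{ij}=j-i\quad(1\le i<j\le3),$$

and close all the other routes. Given one of the solutions $x$ of (3.7), set $x_i=0$ for $i>3$ and $p_i=1/N+x_i$. Let $f_{ij}=0$ on the closed routes, and define the remaining flows by

$$f_{ij}'+\gamma f_{ij}=g_i(x_i)-g_j(x_j),\qquad f_{ij}(0)=\tfrac12\qquad(1\le i<j\le3).$$

The vector $e=p'+Gf$ satisfies $e'+\gamma e=0$ and $e(0)=0$, so $p'=-Gf$. For small $t_1$, the bound $|x|\le2t_1$ keeps all populations and these three flows positive. Thus $(p,f)$ satisfies (2.1) on $[0,t_1]$, with a datum independent of $x$. Theorem 4.1 continues it to $[0,\infty)$. □

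Together, these two theorems give our main result.

**Theorem 4.3.** *Let $N\ge3$, let $\gamma\ge0$, and let $\omega$ be a modulus. The following are equivalent.*

1. *Condition (1.1) holds.*
2. *For all $\omega$-continuous utilities and all continuous monotone costs, each initial datum has exactly one solution.*
3. *Each initial datum has exactly one solution in every congestion model with all slopes equal to $\gamma$ and with strongly decreasing $\omega$-continuous utilities.*

**Corollary 4.4.** *Let $\gamma\ge0$ and let $\omega$ be a modulus. For each of the following classes, forward uniqueness holds for all equations in the class and all Cauchy data if and only if (1.1) holds:*

1. *$x''+\gamma x'+\nabla V(x)=0$, where $V\in C^1(\mathbb R^2)$ is convex and $\nabla V$ is $\omega$-continuous on bounded sets;*
2. *$x''+\gamma x'+g(x)=h(t)$, where $h\in C^\infty(\mathbb R)$ and $g:\mathbb R\to\mathbb R$ is increasing and $\omega$-continuous on bounded sets.*

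*Proof.* The differences of positions and velocities satisfy (4.1) with $M=1$, which gives sufficiency.

Suppose that (1.1) fails. On the plane $x_1+x_2+x_3=0$, system (3.7) belongs to the first class, with $V(x)=3\sum_i\int_0^{x_i}g_i$. For the second class, take $h$ from (3.8), cut off away from $0$, and apply Lemma 3.2 with $w=t$. □

**Remark 4.5.** Osgood's condition $\int_0^1dr/\omega(r)=\infty$ [10] allows $r\log^\beta(1/r)$ only for $\beta\le1$. That second order equations without constraints tolerate more is known, and is used for the Vlasov–Poisson system in [5, 8]. Theorem 4.1 follows that idea. For the repulsive equation $x''=\omega(|x|)$, the necessity of (1.1) is an elementary integration. The point of Theorem 4.2 and Corollary 4.4 is that the force is restoring.

The closest examples with restoring forces that we know involve a rigid obstacle [1, 11], or a sublinear power multiplied by a time-dependent coefficient of unbounded variation [7]. System (3.7) is autonomous and continuous, and it can be built for every modulus not covered by the uniqueness theorem. In a similar spirit, Colombo and Kumar [4] show that Osgood's condition remains sharp for time-dependent divergence-free first order equations.

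## 5. Equilibria and periodic orbits

The datum in Theorem 4.2 is not an equilibrium. As long as every location is inhabited, it cannot be one.

**Proposition 5.1.** *In a congestion model, a solution starting at an equilibrium $(p^*,f^*)$ with all $p_i^*>0$ is constant. If all slopes are positive, every periodic solution with all $p_i(t)>0$ for all $t$ is constant.*

*Proof.* While all $p_i>0$, we have $p'=-Gf$. In particular $Gf^*=0$. By monotonicity, the nonnegative function

$$\tfrac12|f-f^*|^2+\sum_i\int_{p_i^*}^{p_i}\big(u_i(p_i^*)-u_i(s)\big)\,ds$$

is nonincreasing during that time. It vanishes initially, so $f\equiv f^*$ and $p\equiv p^*$.

Similarly, the derivative of $\frac12|f|^2-\sum_i\int_0^{p_i}u_i$ is $-\langle c(f),f\rangle\le-\sum\gamma_{ij}f_{ij}^2$. On a periodic solution this forces $f\equiv0$. □

Both conclusions can fail when a location is empty. Let $\gamma\ge0$, let $\ell$ be admissible, and put $g(x)=x\ell(|x|)$, with $g(0)=0$. Define a congestion model $\mathcal M(\ell)$ with $N=4$ and all slopes equal to $\gamma$ by

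$$p^*=(0,\tfrac13,\tfrac13,\tfrac13),\qquad(k_1,k_2,k_3,k_4)=(1,6,1,10),$$

$$u_i(p_i)=(3\gamma+1)i-k_i\,g(p_i-p_i^*),\qquad a_{i,i+1}=1+(i-1)\gamma,$$

with all the other routes closed. Its utilities are strongly decreasing. Let $f^*_{i,i+1}=4-i$, and let the other coordinates of $f^*$ be zero. Since $-Gf^*=(-3,1,1,1)\in\partial I_{K_1}(p^*)$, the point $(p^*,f^*)$ is an equilibrium.

**Theorem 5.2.** *If $J(\ell)=\infty$, then $\mathcal M(\ell)$ has exactly one solution for each datum. If $J(\ell)<\infty$, then for each $\tau\ge0$ it has a solution which equals $(p^*,f^*)$ on $[0,\tau]$ and on no longer initial interval.*

*Proof.* The first assertion is Theorem 4.1 with $\omega=\omega_\ell$. For the second, we seek solutions with $p_1\equiv0$ and with zero flow on the closed routes. Put $x=p-p^*$ and $\varphi_i=f_{i,i+1}-f^*_{i,i+1}$. For small $x$ and $\varphi$, system (2.1) is satisfied if

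$$x_2'=\tfrac23\varphi_1-\varphi_2,\qquad x_3'=\varphi_2-\varphi_3-\tfrac13\varphi_1,\qquad x_4'=\varphi_3-\tfrac13\varphi_1, \tag{5.1}$$

$$\varphi_i'+\gamma\varphi_i=k_ig(x_i)-k_{i+1}g(x_{i+1}). \tag{5.2}$$

Indeed, (5.1) says that $-Gf-p'=\frac13f_{12}(-3,1,1,1)$, which belongs to $\partial I_{K_1}(p)$.

Put $\zeta=x_2+\mathrm ix_4$, with $x_3=-x_2-x_4$. Applying $d/dt+\gamma$ to (5.1) gives

$$\zeta''+\gamma\zeta'+\Gamma(\zeta)=0, \tag{5.3}$$

where

$$\Gamma(a+\mathrm ib)=10g(a)+g(a+b)+\mathrm i\big(10g(b)-2g(a)+g(a+b)\big).$$

Conversely, if (5.2) and (5.3) hold, the difference $e$ of the two sides of (5.1) satisfies $e'+\gamma e=0$. Taking $\varphi(0)=0$, it therefore suffices to find a nonzero solution of (5.3) with $\zeta(0)=\zeta'(0)=0$. A translation in time then makes it depart at $\tau$, and Theorem 4.1 continues the resulting local solution.

If $g$ were the identity, $\Gamma(\zeta)$ would equal $(11-\mathrm i)\zeta$. In general, let $r=|\zeta|\le1/10$ and $|\xi|=sr$ with $s\le\sqrt2$. Admissibility gives

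$$|g(\xi)-\ell(r)\xi|\le|s^{1-\delta}-s|\,r\ell(r)\le\delta r\ell(r).$$

Consequently $|\Gamma(\zeta)-(11-\mathrm i)\ell(r)\zeta|\le18\delta r\ell(r)$.

Let $\sigma_0$ be the square root of $-11+\mathrm i$ with positive real part. Then $\operatorname{Re}\sigma_0>0.15$ and $|\sigma_0|<3.35$. Choose $r_*\in(0,1/10]$ with $\sqrt{\ell(r_*)}\ge500\gamma$. While $0<r\le r_*$, put $\Omega=\sqrt{\ell(r)}$ and $\sigma=\zeta'/(\Omega\zeta)$. Since $r'=r\Omega\operatorname{Re}\sigma$, equation (5.3) yields

$$\sigma'=\Omega(\sigma_0^2-\sigma^2+E),\qquad|E|\le18\delta+\tfrac\delta2|\sigma|^2+\tfrac1{500}|\sigma|.$$

On the circle $|\sigma-\sigma_0|=0.1$ we have $|E|\le0.019$, and so

$$|\sigma-\sigma_0|'\le\Omega(-0.03+0.01+0.019)<0.$$

For large $n$, take a solution with $\zeta(0)=1/n$ and $\sigma(0)=\sigma_0$. Until $r$ reaches $r_*$, the quotient $\sigma$ stays inside this circle. Hence

$$r'\ge\tfrac1{20}\,r\sqrt{\ell(r)},\qquad|\zeta'|\le4r\sqrt{\ell(r)}\le4\sqrt{\ell(1)}.$$

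Thus $r$ reaches $r_*$ at a time $t_n\le20J(\ell)$, and the $t_n$ are bounded away from $0$. The initial data tend to zero. By the Arzelà–Ascoli theorem, a subsequence converges to a solution with zero data whose modulus reaches $r_*$. □

For example, take $\ell(r)=(2000\beta+\log(1/r))^\beta$ with $\beta>0$. The equilibrium can be left if and only if $\beta>2$. It can also be left when $g(x)=\operatorname{sign}(x)|x|^\alpha$ with $1-\delta\le\alpha<1$.

**Corollary 5.3.** *Let $\gamma>0$ and $\ell\equiv11\gamma^2$, so that all utilities and costs are affine. Then $\mathcal M(\ell)$ has a continuum of nonconstant periodic orbits of period $2\pi/(11\gamma)$.*

*Proof.* The function $\zeta(t)=\rho e^{11\mathrm i\gamma t}$ solves (5.3). Let $\varphi$ be the periodic solution of (5.2). The error $e$ in (5.1) is periodic and satisfies $e'+\gamma e=0$, so it vanishes. For small $\rho>0$ we obtain solutions of (2.1). □

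**Remark 5.4.** The fixed point theorems in [6, Section 5], which address questions of Cojocaru [2], do not exclude that the periodic orbit they provide is constant. Corollary 5.3 gives nonconstant ones in the migration model itself.

The mechanism is the flutter caused by circulatory forces, which is classical in elasticity [12]. Here the circulatory term is created by the projection onto $K_1$, which allows a positive flow out of an empty location and charges it equally to the others. Theorem 4.2 does not use this feature of the model.

## 6. The model with two locations

**6.1. Reduction.** Consider a congestion model with $N=2$. Put $x=p_1$, $v=f_{21}-f_{12}$ and $U(x)=u_2(1-x)-u_1(x)$. The function $U$ is nondecreasing, and (2.1) reads

$$\begin{aligned}x'+\partial I_{[0,1]}(x)&\ni v,\\ f_{12}'+\partial I_{\mathbb R_+}(f_{12})&\ni U(x)-a_{12}-\gamma_{12}f_{12},\\ f_{21}'+\partial I_{\mathbb R_+}(f_{21})&\ni-U(x)-a_{21}-\gamma_{21}f_{21}.\end{aligned} \tag{6.1}$$

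Suppose that $f_{12}(0)=f_{21}(0)=s_0/2>0$, and set

$$\gamma=\tfrac12(\gamma_{21}+\gamma_{12}),\qquad d=\tfrac12(\gamma_{21}-\gamma_{12}),\qquad b=d(a_{12}+a_{21}+\gamma s_0),$$

$$g=2U+a_{21}-a_{12}+ds_0,\qquad w=d(s_0-f_{12}-f_{21}).$$

While both flows are positive, we have

$$v'=w-g(x)-\gamma v,\qquad w'=b-\gamma w+d^2v,\qquad v(0)=w(0)=0. \tag{6.2}$$

Since $\gamma\ge|d|$, the number $b$ has the sign of $d$. In particular, $b=0$ implies $w\equiv0$.

**6.2. The critical exponent.**

**Theorem 6.1.** *A congestion model with $N=2$ has exactly one solution for each datum in either of the following cases:*

1. *$\gamma_{12}=\gamma_{21}$;*
2. *the utilities are $\omega$-continuous, with $\omega(r)=o(r^{1/3})$ as $r\to0$.*

*Proof.* By monotonicity, the function $x$ determines $f$. It therefore suffices to show that each datum determines $x$ for a short time. Write $x_0=x(0)$.

*First, suppose that $v(0)\ne0$.* By symmetry, let $v(0)>0$. If $x_0=1$, then $x$ stays at $1$ for a short time. Otherwise $x'=v>0$, and we may take $x$ as the independent variable. Denoting the last two right-hand sides of (6.1) by $F(x,f)$, we obtain

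$$\frac{df}{dx}+\partial I_K(f)\ni\frac{F(x,f)}{f_{21}-f_{12}}.$$

The right-hand side is Lipschitz in $f$ near $f(0)$, uniformly in $x$. By Gronwall's inequality, $f$ is determined as a function of $x$. So is $t=\int_{x_0}^x dx/v$.

*Second, suppose that $f(0)=0$ and $-a_{21}\le U(x_0)\le a_{12}$.* The nonnegative function $\frac12|f|^2+\int_{x_0}^x(U-U(x_0))$ vanishes initially. Its derivative is at most

$$f_{12}\big(U(x_0)-a_{12}\big)+f_{21}\big(-U(x_0)-a_{21}\big)\le0.$$

Hence the solution is constant.

*In the remaining cases, (6.2) holds for a short time.* We have seen this when the initial flows are equal and positive. If $f(0)=0$ and $U(x_0)>a_{12}$, then $f_{21}$ stays at $0$ and $f_{12}$ becomes positive. Thus (6.2) holds with $g=U-a_{12}$, $\gamma=\gamma_{12}$, $b=d=0$ and $w\equiv0$. The case $U(x_0)<-a_{21}$ is symmetric.

Translate $x$ so that $x_0=0$. If $g(0)=b=0$, then $\frac12v^2+\int_0^xg$ is nonnegative and nonincreasing, so $v\equiv0$ and $x\equiv0$. Otherwise we claim that

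$$v=(\lambda+o(1))t^k,\qquad(k,\lambda)=\begin{cases}(1,-g(0)),&g(0)\ne0,\\(2,b/2),&g(0)=0,\ b\ne0.\end{cases} \tag{6.3}$$

The first case is immediate. In the second, the slopes differ, so $g(x)=o(|x|^{1/3})$. Let $X(t)=\max_{[0,t]}|x|$. From (6.2) and $|x'|\le|v|$ we obtain $X\le C(t^3+t^2X^{1/3})$, whence $X=O(t^3)$. Thus $g(x)=o(t)$, while $w=(b+o(1))t$. This proves (6.3).

After a reflection, we may assume that $\lambda>0$. If $x$ starts at the right endpoint of its interval, it stays there for a short time. Otherwise $x'=v$, and we introduce the variable $\tau$ by $x=\lambda\tau^{k+1}/(k+1)$. Every solution has $t\sim\tau$, $v\sim\lambda\tau^k$ and $w=O(\tau)$. With $q=v^2/2$,

$$\frac{dq}{d\tau}=\lambda\tau^k\big(w-g(x)-\gamma v\big),\qquad\frac{dw}{d\tau}=\lambda\tau^k\Big(\frac{b-\gamma w}v+d^2\Big).$$

Let $\Delta$ denote the difference of two solutions at the same $\tau$. The term $g(x)$ cancels, and $\Delta v=2\Delta q/(v+\tilde v)$. Dropping the dissipative terms, we find

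$$\frac{d|\Delta q|}{d\tau}\le\lambda\tau^k|\Delta w|,\qquad\frac{d|\Delta w|}{d\tau}\le\frac{|b|+o(1)}{\lambda^2\tau^{2k}}\,|\Delta q|.$$

Put $S=\sup_{0<\tau\le\tau_0}|\Delta w|/\tau<\infty$. Then $|\Delta q|\le\lambda S\tau^{k+2}/(k+2)$, and

$$\frac{d|\Delta w|}{d\tau}\le\frac{(|b|+o(1))\,\tau^{2-k}}{(k+2)\lambda}\,S.$$

As $\tau\to0$, the coefficient of $S$ tends to $0$ if $k=1$ and to $1/2$ if $k=2$. For small $\tau_0$ we obtain $S\le3S/4$, so $S=0$. Thus $v$ is determined as a function of $x$, and so is $t=\int_0^xdx/v$. □

**Theorem 6.2.** *Let $N=2$, and fix costs as in Definition 2.2 with $\gamma_{12}\ne\gamma_{21}$. There are strongly decreasing utilities $u_i(p_i)$, Hölder continuous with exponent $1/3$, for which some initial datum has a continuum of solutions.*

*Proof.* Label the locations so that $d>0$, and take $s_0=1$. Then $b>0$. Measure $x$ from $1/2$. We construct $g$ so that Lemma 3.2 applies to (6.2) with $x'=v$.

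Let $W>0$ be the periodic solution of (3.1). For a large constant $\Lambda$, put

$$\theta=\Lambda\log t,\qquad\Omega=\frac\Lambda t,\qquad y(t)=\frac b{\Lambda^2}\int_0^ts^2W(\Lambda\log s)\,ds.$$

Then $y'\Omega^2=bW(\theta)$, $y''=O(t)$, and

$$y'''=b\big(W''+3\Lambda^{-1}W'+2\Lambda^{-2}W\big)(\theta).$$

Let $\bar w$ solve $\bar w'=b-\gamma\bar w+d^2y'$ with $\bar w(0)=0$. Define $g$ on $[0,y(t_0)]$ by

$$g(y(t))=\bar w-\gamma y'-y'',$$

and extend it continuously with slope $1$. Then $(y,\bar w)$ solves (6.2). Differentiating and using (3.1), we obtain

$$\frac{g'(y)}{\Omega^2}=\frac{b-y'''+O(t)}{bW}=A(\theta)+O(\Lambda^{-1})+O(t).$$

Moreover, $|\Omega'|=\Omega^2/\Lambda$. With $\rho=\max W/\min W$, we also have

$$\frac3{\rho\Lambda}\,\Omega\le\frac{y'}y\le\frac{3\rho}\Lambda\,\Omega.$$

Choosing first $\Lambda$ large and then $t_0$ small gives (3.3).

On $(0,t_0]$, the derivative $g'(y)$ is comparable to $t^{-2}$, hence to $y^{-2/3}$. Therefore $g$ is strongly increasing and is Hölder continuous with exponent $1/3$ on bounded sets. Put

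$$U=\tfrac12(g+a_{12}-a_{21}-d),\qquad u_1(p_1)=-\tfrac12U(p_1-\tfrac12),\qquad u_2(p_2)=\tfrac12U(\tfrac12-p_2).$$

Since $d\ne0$, the variables $(x,v,w)$ determine $(p,f)$. On a short interval, the solutions given by Lemma 3.2 keep both populations and both flows positive. They therefore solve (6.1) with $p_1=p_2=f_{12}=f_{21}=1/2$ at $t=0$, and Theorem 4.1 continues them to $[0,\infty)$. □
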